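# Clustering Affine Subspaces and Points: Nearly Tight Running Times under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Schulman gave an approximation scheme for the $k$-center problem on $n$ axis-parallel affine subspaces of dimension at most $\Delta$ in $\mathbb R^d$. For fixed accuracy it takes time $2^{O(k\Delta\log k)}nd$. They asked whether the exponent can be lowered to $O(\Delta+k\log k)$, or whether $\Omega(k\Delta)$ is necessary. We show that even the factor $\log k$ is essentially necessary. Our lower bounds assume the exponential time hypothesis (ETH).

1) For $k$ above an absolute constant and $\Delta\ge100$, any finite approximation ratio requires exponent $\Omega(k\Delta(\log k)^{1-100/\Delta})$. If also $\Delta\ge\log\log k$, the Lee–Schulman exponent is therefore optimal up to a constant factor.

2) For ordinary points ($\Delta=0$) in high dimension, there is a constant $\varepsilon_0>0$ such that ratio $1+\varepsilon_0$ requires exponent $\Omega(k\log k/\log\log k)$. The core-set algorithm for Euclidean $k$-center has exponent $O(k\log k)$ at this accuracy.

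3) For every fixed $\Delta\ge1$, exponent $O_\Delta(k(\log k)^{1-1/(2\Delta+1)})$ suffices to decide whether the optimal radius is zero, and to obtain ratio $4k\sqrt d$. Under ETH, for each large fixed $\Delta$, the optimal exponent for these two tasks is thus $k(\log k)^{1-\Theta(1/\Delta)}$.

Both lower bounds rest on a hypergraph matching construction that stores many independently testable bits in one unknown coordinate of a center.

## 1 Introduction

A record with $\Delta$ missing entries can be viewed as the set of all its completions. This set is an axis-parallel affine subspace, or *flat*, of dimension $\Delta$. Gao, Langberg and Schulman [10] proposed analyzing incomplete data through these flats. In the $k$-center version, we seek $k$ points that minimize the largest distance from a flat to its nearest point.

The standard approximation schemes, both for points [3] and for flats [13], follow one plan. They find an object that is far from the current centers, guess its cluster, and move that cluster's center. For fixed accuracy each center moves $O(\Delta+1)$ times. Each guess has $k$ possible answers, so the exponent of the running time is $O(k(\Delta+1)\log k)$.

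This search looks wasteful. Deciding whether the radius is zero is a graph coloring problem, and for coloring, dynamic programming removes the $\log k$ that exhaustive guessing pays. The standard reductions also encode only a constant number of bits per center, or per missing coordinate. We show that little of the search can be avoided, and we identify a case in which some of it can.

### 1.1 Related Work

Lee and Schulman [13] obtained ratio $1+\varepsilon$ for axis-parallel flats in time $2^{O(k\Delta\log k(1+1/\varepsilon^2))}nd$. Their ETH lower bounds for this case treat the parameters separately: $2^{\Omega(\Delta)}$ for fixed $k\ge3$, and $2^{\Omega(\sqrt k)}$ for fixed $\Delta\ge3$. They left open the joint dependence and the existence of an algorithm subexponential in $k$. Eiben et al. [8] gave a parameterized approximation scheme for the $k$-means objective. The zero-radius problem also appears as matrix completion with few distinct rows [9].

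For points, core-sets give time $2^{O(k\log k/\varepsilon)}nd$ [3, 2]. Chitnis and Saurabh [5] proved lower bounds in fixed dimension, where the exponent is sublinear in $k$. Blank et al. [4] proved other fine-grained bounds, including bounds for two centers. Recent work [6, 12] treats parameterized approximation of $k$-means. We know of no earlier lower bound for Euclidean $k$-center at constant accuracy whose exponent is superlinear in $k$.

Several of our tools have well-known sources. Encoding $\log k$ bits in the position of an object in a permutation is a theme of [15, 7]. Our matchings come from Rödl's nibble [16], which was studied for growing uniformity in [1]; we prove the weak form that we need. We route between random addresses by correcting coordinates in order, as in [18]. The algorithm combines the branching of [13] with divide and conquer on separators [14].

### 1.2 Our Results

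Table 1 summarizes the bounds.

**1) The joint dependence on $k$ and $\Delta$.** Theorem 4.2 gives the lower bound $\Omega(k\Delta(\log k)^{1-100/\Delta})$ on the exponent, under ETH, for large $k$ and $\Delta\ge100$. It excludes exponent $O(\Delta+k\log k)$. For such $\Delta$ it also excludes algorithms subexponential in $k$, so it answers both questions of [13]. The hard question is whether the optimum is zero, so the bound also applies to $k$-median and $k$-means on flats.

**2) Euclidean $k$-center.** Theorem 4.3 transfers the construction to points. Under ETH, no approximation scheme runs in time $2^{f(\varepsilon)k}\,\mathrm{poly}(n,d)$, whatever the function $f$.

**3) A faster algorithm for fixed $\Delta$.** Theorem 5.2 shows that the loss of $(\log k)^{\Theta(1/\Delta)}$ in the first result is unavoidable. This algorithm is exact for radius zero. For positive radius it gives only ratio $4k\sqrt d$.

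| Dimension | Task | Lower bound (ETH) | Upper bound |
|---|---|---|---|
| $\Delta\ge\max(100,\log\log k)$ | any fixed ratio $>1$ | $\Omega(k\Delta\log k)$ | $O(k\Delta\log k)$ [13] |
| fixed $\Delta\ge100$ | radius zero, or ratio $4k\sqrt d$ | $\Omega(k(\log k)^{1-100/\Delta})$ | $O_\Delta(k(\log k)^{1-1/(2\Delta+1)})$ |
| $\Delta=0$ | ratio $1+\varepsilon_0$ | $\Omega(k\log k/\log\log k)$ | $O(k\log k)$ [3] |

*Table 1: Bounds on $x$ for running time $2^x\,\mathrm{poly}(n,d)$, with $k$ above an absolute constant. Entries without a citation are proved here.*

## 2 Preliminaries

Logarithms are binary, algorithms are deterministic, and all flats are axis-parallel. Each coordinate of a flat is either *fixed* to a value or *free*. As in [13], $\Delta$ is an upper bound on the number of free coordinates.

We write $R^*(k,\mathcal L)$ for the optimal radius of a family $\mathcal L$. Thus $R^*=0$ exactly when $k$ points *pierce* $\mathcal L$, meaning that every flat contains one of them. Pairwise intersecting flats have a common point, since they agree on every coordinate that they fix.

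By the sparsification lemma [11], ETH implies that there are constants $\delta>0$ and $B$ for which the following problem cannot be solved in time $O(2^{\delta N})$: decide satisfiability of a 3-CNF formula with $N$ variables, each occurring at most $B$ times. We call these formulas *sparse*. Each clause has exactly three literals, possibly repeated.

We also use the Sauer–Shelah lemma [17]. If a subset of $\{0,1\}^m$ has more than $\sum_{i\le j}\binom mi$ elements, then it *shatters* some $j+1$ positions, meaning that it realizes every pattern on them. In particular, $2^{m/2}$ vectors shatter at least $m/10$ positions.

## 3 Storing many bits in one coordinate

A flat can only demand that some center has prescribed values. It cannot inspect one bit of a large value. We therefore store bits in *which* center meets a demand, and we let each center meet many demands.

A *$(b,s)$-system* is a finite set $Z$ with $b$ partitions into *classes* of size $s$, such that two distinct elements lie together in at most one class. A *slot* is a pair $(C,v)$ of a class $C$ and a *symbol* $v\in\mathbb Z_s$.

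Let $W\subseteq Z$ be a set of *rows*, and give each row a *flag* $f(z)\in\{0,1\}$. A *coloring* assigns at most one symbol to each row. Row $z$ *fills* the slot $(C,v)$ if $z\in C$ and $z$ has symbol $v$.

Let $S$ be a set of exactly $b|W|$ slots. A coloring is *valid* if it fills every slot of $S$. A row fills at most $b$ slots, so **a valid coloring fills each slot of $S$ exactly once**. The *value* of a slot of $S$ is the flag of the row that fills it.

We need many slots whose values can be set independently. They come from the following lemma. A hypergraph is *linear* if two distinct edges share at most one vertex.

**Lemma 3.1.** *There is a constant $C_0$ with the following property. Consider a linear, $r$-uniform, $s$-regular hypergraph with $rm$ vertices, where $r\ge2$. Keep each vertex independently with probability $\rho$. If $s(\rho/e)^{r-1}\ge C_0r^3$, then the largest matching on the kept vertices has expected size at least $\rho m/44$.*

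The proof appears in Appendix A.

**Theorem 3.2.** *There is a constant $C_1$ such that every $(b,s)$-system with $b\ge1$ and $s\ge2^{C_1b}$ has a nonempty row set $W$, flags $f$, and slot sets $X\subseteq S$ with these properties:*

- *$|S|=b|W|$ and $|X|\ge b|W|/10$;*
- *every map $X\to\{0,1\}$ arises as the values of some valid coloring.*

*They can be found in time $2^{O(|Z|\log|Z|)}$.*

The proof appears in Appendix B. One symbol per row thus stores $\Omega(b)$ bits per row, and $b$ can be proportional to $\log s$.

## 4 Clustering Hardness

Put
$$E(k,\Delta)=k\Delta(\log k)^{1-100/\Delta}.$$
In our reduction each center is a row, and its $\Theta(\Delta)$ unknown coordinates carry separate colorings. A slot becomes a flat. The rows of a class must therefore differ in only $O(\Delta)$ coordinates, and this restriction causes the loss for small $\Delta$.

**Theorem 4.1.** *There are constants $c,k_0>0$ such that the following holds for all $k\ge k_0$ and $\Delta\ge100$. Given a sparse formula with at most $cE(k,\Delta)$ variables, we can construct a family $\mathcal L$ of flats of dimension at most $\Delta$ such that $R^*(k,\mathcal L)=0$ if and only if the formula is satisfiable. The construction takes time $2^{O(\sqrt k)}\mathrm{poly}(k,\Delta)$, and $n,d\le\mathrm{poly}(k,\Delta)$.*

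The proof appears in Appendix C.

Since $k$ and $\Delta$ are chosen freely, the lower bound holds separately in each regime. Call a set of pairs $(k,\Delta)$ with $k\ge k_0$ and $\Delta\ge100$ *dense* if, for every large $N$, a member with $N\le E(k,\Delta)\le2N$ can be found in time $\mathrm{poly}(N)$. Examples are given by fixed $k$, fixed $\Delta$, $\Delta=k$, and $\Delta=\lceil\log\log k\rceil$.

**Theorem 4.2.** *Assume ETH. There is $c'>0$ such that, on every dense set of parameters, no algorithm with a finite approximation ratio runs in time $2^{c'E(k,\Delta)}\mathrm{poly}(n,d)$.*

The proof also appears in Appendix C.

For points there are no free coordinates. We replace exact agreement with a class by an inner product test that has a constant margin. The choice of a symbol becomes a small displacement of the center.

**Theorem 4.3.** *Assume ETH. There are $\varepsilon_0,c'>0$ such that no algorithm computes a $(1+\varepsilon_0)$-approximate $k$-center clustering of $n$ points in $\mathbb R^d$ in time $2^{c'k\log k/\log\log k}\mathrm{poly}(n,d)$. This holds even when $n,d\le\mathrm{poly}(k)$.*

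The proof appears in Appendix D. Together, the two theorems show that at accuracy $\varepsilon_0$ the exponent $k(\Delta+1)\log k$ is within a factor $O((\log\log k)^2)$ of optimal, also when $\Delta<\log\log k$.

## 5 Clustering Algorithms

In this section and its proofs, distance means Hamming distance unless stated otherwise. Two points of one flat are within distance $\Delta$. If the centers are spread out, we can split the instance after guessing only a few of them. If they are concentrated, dynamic programming applies.

**Lemma 5.1.** *Let $h,\Delta\ge1$ be integers and $H=(270\Delta h)^2$. For any $k$ points of $\mathbb R^d$, not necessarily distinct, there are a 1-Lipschitz function $g$ on $\mathbb R^d$ and a threshold $\theta$ such that:*

1. *at most $k/h$ of the points have $|g-\theta|\le4\Delta$;*
2. *at most $0.9k$ have $g>\theta$;*
3. *either at most $0.9k$ have $g\le\theta$, or all those with $g\le\theta$ are within distance $2H$ of one of the points.*

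The proof appears in Appendix E.

The algorithm uses two subroutines. Both maintain auxiliary flats, called *tokens*, and stop when every input flat contains a token. It then suffices to pierce the tokens.

**Branch**$(\mathcal F,k')$ starts with $k'$ tokens equal to $\mathbb R^d$. While some $u\in\mathcal F$ contains no token, it branches over the tokens that meet $u$, and intersects the chosen one with $u$. Each completed branch outputs its tokens other than $\mathbb R^d$.

**Near**$(\mathcal F,k',o)$, for a point $o$, starts without tokens. While some $u\in\mathcal F$ contains no token, it branches over the subsets of the free coordinates of $u$. It fixes the chosen coordinates to their values in $o$ and adds the resulting flat as a token. A branch is abandoned if it exceeds $T=k'\sum_{i\le\Delta}\binom{3H}i$ tokens. A completed branch tries to pierce its tokens by coloring their disjointness graph with $k'$ colors.

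**Algorithm 1: Pierce**$(\mathcal L,k)$, with $h$ fixed throughout the recursion.

1. If $\mathcal L$ is empty, return the empty set. Otherwise choose a maximal pairwise disjoint subfamily $\mathcal A$, and fail if $|\mathcal A|>k$.
2. Pick a point $p_a$ on each $a\in\mathcal A$. Attach each flat to a member of $\mathcal A$ that it meets.
3. Try every labeling of $\mathcal A$ by *left*, *middle* and *right*. Attached flats inherit these labels.
4. Try every output of Branch on the middle flats with $k'=\lfloor k/h\rfloor$. Try every way to distribute its tokens between the left and right families, and every split $k=k_1+k_2$ with $k_2\le0.9k$.
5. Solve the right family recursively with $k_2$ points. Try to solve the left family with $k_1$ points by Near, with each $o=p_a$, and also recursively if $k_1\le0.9k$.
6. If both families are solved in some trial, return the union of the solutions. Otherwise fail.

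**Theorem 5.2.** *Fix $\Delta\ge1$. In time*
$$2^{O_\Delta\left(k(\log k)^{1-1/(2\Delta+1)}\right)}\mathrm{poly}(n,d),$$
*one can decide whether $R^*(k,\mathcal L)=0$, and can compute a $4k\sqrt d$-approximate clustering for the Euclidean objective.*

The proof appears in Appendix F.

## 6 Conclusions and Future Work

Under ETH, and for $k$ and $\Delta$ above absolute constants, the exponent $k\Delta\log k$ is optimal once $\Delta\ge\log\log k$. For large fixed $\Delta$, the zero-radius problem has an exponent strictly between $k$ and $k\log k$.

Three gaps remain. For points, the bounds differ by a factor $\log\log k$. For fixed $\Delta$, the constant in $1-\Theta(1/\Delta)$ is undetermined. Finally, we do not know whether a constant approximation ratio is possible within the time of Theorem 5.2.

# Appendix

## A Proof of Lemma 3.1

Let $V_0$ be the set of kept vertices. For $i=0,\dots,r-1$ put
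$$\rho_i=\rho(1-1/r)^i\ge\rho/e,\qquad D_i=s\rho_i^{r-1}\ge C_0r^3,\qquad x_i=\frac1{2rD_i}.$$

**The process.** In round $i$, call a vertex *heavy* if it lies in more than $2D_i$ edges contained in $V_i$. An edge is *eligible* if it lies in $V_i$ and has no heavy vertex. Activate each eligible edge independently with probability $x_i$. Add to the matching every activated edge that meets no other activated edge.

Delete all vertices of activated edges. A vertex in $j$ eligible edges escapes this with probability $(1-x_i)^j\ge1-1/r$. Give it a further independent chance of deletion, so that it survives the round with probability exactly $1-1/r$. The survivors form $V_{i+1}$.

**Survival is almost independent.** Given the history, a set $U\subseteq V_i$ survives round $i$ with probability
$$(1-1/r)^{|U|}(1-x_i)^{-J},\qquad J=\sum_{a\text{ eligible}}\max(|a\cap U|-1,0).$$
Linearity gives $J\le\binom{|U|}2$. Multiplying over the rounds, we obtain for $|U|\le3r$
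$$\rho_i^{|U|}\le\Pr[U\subseteq V_i]\le(1+\eta)\rho_i^{|U|},\qquad\eta=O\!\left(\frac1{C_0r}\right).\tag{1}$$

**Heavy vertices are rare.** Fix an edge $a$ and a vertex $v\in a$, and condition on $a\subseteq V_i$. Let $Y$ count the other edges through $v$ that lie in $V_i$, and let $\mu=(s-1)\rho_i^{r-1}\le D_i$. The edges through $v$ are disjoint apart from $v$. Hence (1) gives
$$\mathbb EY\ge(1-\eta)\mu,\qquad\mathbb EY^2\le(1+\eta)(\mu^2+\mu).$$
It follows that $\mathbb E(Y-\mu)^2\le3\eta\mu^2+2\mu$.

If $v$ is heavy, then $Y-\mu\ge D_i/2$. By Markov's inequality this has probability at most $12\eta+8/D_i$, which is at most $1/(2r)$ for large $C_0$. A union bound over $v\in a$ shows that $a$ is eligible with unconditional probability at least $\rho_i^r/2$.

**Size of the matching.** An activated edge meets no other activated edge with probability at least $(1-1/r)^r\ge1/4$. There are $sm$ edges. The expected gain in round $i$ is therefore at least
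$$sm\cdot\frac{\rho_i^r}2\cdot x_i\cdot\frac14=\frac{m\rho_i}{16r}.$$
The sum over the $r$ rounds is at least $m\rho/(16e)\ge m\rho/44$. ∎

## B Proof of Theorem 3.2

Let $m=|Z|$ and $r=b+1$. Form a hypergraph whose vertices are the elements of $Z$ and all the slots. Each partition contributes $m$ slots, so the vertices fall into $r$ parts of size $m$. For every $z$ and $v$, take the edge
$$\{z\}\cup\{(C,v):z\in C\}.$$
This hypergraph is $r$-uniform, $s$-regular and linear.

Give every vertex an independent uniform label in $\{0,1\}^{48}$. For large $C_1$, Lemma 3.1 applies with $\rho=2^{-48}$ to the vertices of each label. Taking the union over labels, the largest matching of monochromatic edges has expected size at least $m/44$. It never has more than $m$ edges. So, with probability at least $1/100$, there is such a matching with exactly $m'=\lceil m/100\rceil$ edges.

The number of possible vertex sets of this matching is at most
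$$\binom m{m'}^r\le(100e)^{2bm'}\le2^{17bm'}.$$
Hence some fixed set $U$ is the vertex set of a matching of monochromatic edges with probability at least $2^{-24bm'}$. Put $W=U\cap Z$ and $S=U\setminus Z$. Then $|W|=m'$ and $|S|=bm'$.

By averaging, fix the labels outside $S$ so that this probability bound still holds. Then at least $2^{24bm'}$ of the $2^{48bm'}$ labelings of $S$ admit such a matching. By the Sauer–Shelah lemma, these labelings shatter at least $48bm'/10$ bit positions. Thus, for some $i\le48$, they shatter the $i$th bits of a set $X$ of at least $bm'/10$ slots.

Let $f(z)$ be the $i$th bit of the fixed label of $z$. A matching with vertex set $U$ is a valid coloring. If its edges are monochromatic, then the value of each slot is the $i$th bit of that slot's label. So every pattern on $X$ occurs.

Finally, $b\le\log s\le\log m$. Exhaustive search over $W,f,S,X$ and all colorings therefore takes time $2^{O(m\log m)}$. ∎

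## C Proofs of Theorems 4.1 and 4.2

Throughout, $k_0$ is sufficiently large.

**The system.** Let $L=\log k$, and let $t$ be the largest even integer not exceeding $\min(\Delta/12,\log L)$. Then $t\ge4$. With a small constant $c_1>0$, put
$$q=\lfloor\Delta/6\rfloor,\qquad\lambda=4\lceil L^{2/t}\rceil,\qquad b=\lfloor c_1L/\lambda\rfloor\ge1.$$
Either $t\ge\Delta/24$ or $t\ge\frac12\log L$. In both cases $\lambda^2=O(L^{96/\Delta})$.

Choose $b$ words in $[\lambda]^t$, any two of which agree in at most $t/2$ places. Greedy choice succeeds because each word excludes at most $2^t\lambda^{t/2}$ words, and $b\le L\le(\lambda/4)^{t/2}$. The graph of each word is a subset $I\subseteq[t]\times[\lambda]$ of size $t$, which we call a *direction*.

Let $\Sigma$ be the field with $2^w$ elements, where $w=\lceil2C_1b/t\rceil+\lceil\log(t\lambda)\rceil$. Let $Z\subseteq\Sigma^{[t]\times[\lambda]}$ be a Reed–Solomon code of dimension $t\lambda-t/2$ and distance $t/2+1$.

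For each direction $I$, partition $Z$ by agreement outside $I$. Any $t/2$ columns of the parity check matrix are independent, so every class has size $s=|\Sigma|^{t/2}\ge2^{C_1b}$. Two codewords that share two classes differ in at most $t/2$ positions, and so are equal. Thus $Z$ is a $(b,s)$-system. Take $W,f,S,X$ from Theorem 3.2.

Let $A$ be the abelian group $\Sigma^{[t]\times[\lambda]}\times\mathbb Z_s$. Write $\mathrm{pos}(\cdot)$ and $\mathrm{sym}(\cdot)$ for the two parts of an element. Since $\lambda=O(\sqrt L)$ and $t\le\log L$,
$$\log|A|\le2t\lambda w=O(\lambda b+t\lambda\log(t\lambda))\le L/10$$
when $c_1$ is small enough. So $|Z|\le|A|\le k^{1/10}$, and the search in Theorem 3.2 takes time $2^{O(\sqrt k)}$.

**Blocks and cells.** There are three *groups*, indexed by $\mathbb Z_3$. An *address* is a triple $a=(a_0,a_1,a_2)\in A^3$. For every group $g$ and every $\tau\in A^3$, create
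$$M=\left\lfloor\frac{k}{3|A|^3|W|}\right\rfloor\ge1$$
*blocks* of type $(g,\tau)$. Each block has its own copy of $W$, so there are at most $k$ rows in total.

For each slot $x=(C,v)\in X$, fix $z_x\in C$ and put $\alpha(x)=(z_x,v)\in A$. A *cell* consists of a block, a column $j\in[q]$, and a slot $x\in X$. If the block has type $(g,\tau)$, the cell belongs to group $g$. Its address is $\tau$ with $\tau_g$ replaced by $\tau_g+\alpha(x)$. The number of cells with any given group and address is
$$Mq|X|\ge\frac{kqb}{60|A|^3}.\tag{2}$$

**Placing the formula in cells.** Give each of the $N$ variables and each clause an independent uniform address. Put the original variables in group $0$.

Suppose that variable $y$ occurs in position $i\in\{0,1,2\}$ of clause $K$. Create a chain $y=y_0,y_1,\dots,y_{3\lambda+i}$, with $y_\ell$ in group $\ell\bmod3$. Enforce $y_{\ell-1}=y_\ell$ by two clauses of size two. Replace this occurrence of $y$ in $K$ by the end of the chain. These changes preserve satisfiability.

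Split the $t\lambda$ positions into $\lambda$ batches of size $t$. For $1\le\ell\le3\lambda$, obtain the address of $y_\ell$ from that of $y_{\ell-1}$ as follows. In component $\ell+1\bmod3$, overwrite batch $\lceil\ell/3\rceil$ and the symbol by their values in the address of $K$. Then $y_{3\lambda}$ has the address of $K$, and we give the same address to later members of the chain. Every clause of the new formula now has this property:

(∗) Its variables lie in distinct groups, and their addresses agree in the components indexed by these groups. In the remaining component, if there is one, they differ in at most $t$ positions and possibly in the symbol.

There are $N'=O(\lambda N)$ variables. Each has a uniform address, and is independent of each of the others with $O(\lambda)$ exceptions. Let $\mathrm{load}(a)$ count the variables with address $a$. Then
$$\mathbb E\sum_a\left(\mathrm{load}(a)-N'/|A|^3\right)^2=O(\lambda N').$$
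The method of conditional expectations therefore finds, in polynomial time, addresses for which every load is at most $N'/|A|^3+O(\sqrt{\lambda N'})$.

We have $kqb/\lambda=\Omega(k\Delta L/\lambda^2)=\Omega(E(k,\Delta))$. So $N'\le kqb/120$ if $c$ is small enough. The first term in the load bound is then at most half the right side of (2). The same holds for the second term, because $|A|^3\sqrt\lambda=o(\sqrt k)$. We can thus assign distinct cells to the variables, respecting groups and addresses.

**Coordinates.** Each block has one *private* coordinate. Each group has $t\lambda$ *position* coordinates, $q$ *symbol* coordinates, and two *flag* coordinates numbered $0$ and $1$. Field elements and symbols are represented by distinct integers.

**Row flats.** For row $z$ of a block of type $(g,\tau)$, create the following flat.

- Its own block's private coordinate is $1$, and all other private coordinates are $0$.
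- In group $g$, the position is $z+\mathrm{pos}(\tau_g)$ and the symbol coordinates are free. Flag coordinate $f(z)$ is $1$ and the other is $0$.
- In each group $g'\ne g$, the position is $\mathrm{pos}(\tau_{g'})$, all symbol coordinates equal $\mathrm{sym}(\tau_{g'})$, and both flag coordinates are $1$.

The row flats are pairwise disjoint. Pad their number to exactly $k$ with isolated points that use fresh values in every coordinate. A piercing set of size $k$ then has exactly one center on each row flat, and one on each padding point.

Such centers define a coloring of $W$ for every block and column $j$. Row $z$ has symbol $v$ if the $j$th symbol coordinate of its center in group $g$ equals $v+\mathrm{sym}(\tau_g)$. These colorings can be chosen independently of each other.

**Slot flats.** For every block, column $j$ and slot $(C,v)\in S$, start with the row flat of some $z\in C\cap W$. In the block's group $g$, free both flag coordinates and the positions in the direction of $C$. Fix symbol coordinate $j$ to $v+\mathrm{sym}(\tau_g)$.

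A center lies on this flat exactly when its row belongs to the block and fills $(C,v)$ in column $j$. So all slot flats are pierced exactly when all the colorings are valid. In that case every cell has a well-defined value.

**Clause flats.** Let a clause use the set of groups $\Gamma$. For $g\in\Gamma$, suppose that its literal in group $g$ is true when the cell $(B_g,j_g,x_g)$ has value $\beta_g$. Let $a$ be the address of one of these cells. Create a flat with the following fixed coordinates.

- Every private coordinate other than those of the blocks $B_g$ is $0$.
- For $g\in\Gamma$, the positions outside the direction of $x_g$ agree with $\mathrm{pos}(a_g)$. Symbol coordinate $j_g$ is $\mathrm{sym}(a_g)$, and flag coordinate $\beta_g$ is $1$.
- In the group outside $\Gamma$, if any, each position on which the cells' addresses agree has that common value.

All other coordinates are free.

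The private coordinates exclude centers outside the blocks $B_g$. By (∗), a center of $B_g$ meets all the conditions in the other two groups. It meets the conditions in group $g$ exactly when its row fills $x_g$ in column $j_g$ and has flag $\beta_g$. Hence, for valid colorings, the clause flat is pierced exactly when the cell values satisfy the clause.

**Conclusion.** A piercing set yields a satisfying assignment. Conversely, Theorem 3.2 realizes any satisfying assignment by valid colorings, one for each block and column. Every flat has dimension at most $3t+3q+9\le\Delta$. The bounds on size and time follow from the construction. This proves Theorem 4.1. ∎

For Theorem 4.2, take a sparse formula with $N$ variables. Choose a pair in the dense set with $N/c\le E(k,\Delta)\le3N/c$. Since $E\ge k\Delta$, the reduction takes time $2^{O(\sqrt N)}$ and has polynomial output size. An algorithm with a finite ratio decides whether $R^*=0$. Running time $2^{c'E}\mathrm{poly}(n,d)$ would therefore contradict ETH whenever $3c'/c<\delta$. ∎

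## D Proof of Theorem 4.3

**The system.** Let $b=2^\ell-1$, let $\Sigma$ be the field of size $s=2^{\lceil C_1b\rceil}$, and let $Z=\Sigma^\ell$. Take the largest $\ell$ for which $|Z|\le k^{1/4}$. Then $b=\Theta(\log k/\log\log k)$.

For each nonzero $\nu\in\mathbb F_2^\ell$, partition $Z$ into the lines $z+\Sigma\nu$. Distinct nonzero binary vectors are not proportional over $\Sigma$, so this is a $(b,s)$-system. Apply Theorem 3.2.

The system has the following margin property. Let $\nu^\perp\subseteq\mathbb F_2^\ell$ be the hyperplane orthogonal to $\nu$.

- If $z'\in z+\Sigma\nu$, then $\xi\cdot z'=\xi\cdot z$ for every $\xi\in\nu^\perp$.
- Otherwise, equality holds for at most half of these $\xi$.

Indeed, the annihilator of $\nu^\perp$ in $\Sigma^\ell$ is $\Sigma\nu$. In the second case, $\xi\mapsto\xi\cdot(z'-z)$ is therefore a nonzero $\mathbb F_2$-linear map on $\nu^\perp$.

**The formula.** Create three groups, each with $\lfloor k/(3|W|)\rfloor$ blocks that are copies of $W$. Each group has $\Omega(kb)$ cells, where a cell is now a block together with a slot of $X$.

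Given a sparse formula, make one copy of each variable in each group. Equate the copies by clauses of size two. Use the $i$th copy for the $i$th literal of each original clause. Every clause now has its variables in distinct groups. If $N$ is at most a small constant times $kb$, we can assign distinct cells to the copies within their groups.

**Identifying vectors.** All vectors named $e_*$ or $u_*$ below are distinct orthonormal basis vectors. For a row $r=(B,z)$ in block $B$, define the unit vector
$$\phi_r=2^{-\ell/2}\sum_{\xi\in\mathbb F_2^\ell}e_{B,f(z),\xi,\xi\cdot z}.$$
For a class $C=z+\Sigma\nu$ and a flag $\beta$, define
$$\psi_{B,C,\beta}=2^{1-\ell/2}\sum_{\xi\in\nu^\perp}e_{B,\beta,\xi,\xi\cdot z}.$$
This vector has squared norm $2$. Its inner product with $\phi_r$ is $1$ if $r$ lies in block $B$ and class $C$ and has flag $\beta$. Otherwise the inner product is at most $1/2$. Likewise, $\langle\phi_r,\phi_{r'}\rangle\le1/2$ for $r\ne r'$.

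**Tests.** The *symbol space* has a basis vector $e_{g,v}$ for every group $g$ and symbol $v$. A *test* is a triple $(\psi,\sigma,\theta)$ of one of three kinds.

- *Slot test.* For a block $B$ of group $g$ and $(C,v)\in S$, take $\psi=\psi_{B,C,0}+\psi_{B,C,1}$, $\sigma=e_{g,v}$ and $\theta=1$.
- *Clause test.* Suppose that the literal in group $g$ asks for value $\beta_g$ at slot $(C_g,v_g)$ of block $B_g$. Take $\psi=\sum_g\psi_{B_g,C_g,\beta_g}$, $\sigma=\sum_ge_{g,v_g}$ and $\theta=1$.
- *Guard.* For each row $r$, each group $g'$ other than its own, and each $v$, take $\psi=\phi_r$, $\sigma=-20e_{g',v}$ and $\theta=0$.

Row $r$ is *eligible* for a test if $\langle\phi_r,\psi\rangle=1$. Otherwise $\langle\phi_r,\psi\rangle\le1/2$.

**The points.** For each row, let $w_r=(\phi_r+u_0+\sqrt2u_r)/2$, which is a unit vector. For each test, let
$$Q=1600(\psi-u_0)+(\|\sigma\|^2-\theta)u_0.$$
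Then
$$2\langle w_r,Q\rangle=1600(\langle\phi_r,\psi\rangle-1)+\|\sigma\|^2-\theta.\tag{3}$$
The norms $\|Q\|$ are bounded by an absolute constant. Choose an absolute constant $\Lambda\ge2$ with $\|Q\|^2/\Lambda^2\le0.025$ for all tests.

The instance consists of a *pin* $2\Lambda w_r$ for each row and a point $\sigma+Q/\Lambda$ for each test. Add distant isolated points until these and the pins together number $k$.

**Completeness.** Realize a satisfying assignment by valid colorings. If row $r$ of group $g$ has symbol $v$, place a center at $\Lambda w_r+e_{g,v}/2$. Its squared distance to its pin is $\Lambda^2+1/4$.

Every test has an eligible row with $\langle e_{g,v},\sigma\rangle=\theta$. For a slot test this is the filling row. For a clause test it is the row that fills the slot of a true literal. For a guard it is the guard's own row. By (3), the squared distance from that row's center to the test point is $\Lambda^2+1/4+\|Q\|^2/\Lambda^2$. Hence $(R^*)^2\le\Lambda^2+0.275$.

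**Soundness.** Suppose that $(R^*)^2\le\Lambda^2+0.3$. Since $\langle w_r,w_{r'}\rangle\le3/8$, distinct pins have squared distance at least $5\Lambda^2>4(R^*)^2$. So every ball not used by a padding point contains exactly one pin.

Let $y_r$ be the projection onto the symbol space of the center whose ball contains the pin of $r$. Suppose that this ball also contains a test point. The squared distances from the center to the pin and to the test point sum to at least
$$\tfrac12\|2\Lambda w_r-Q/\Lambda\|^2+\|y_r\|^2+\|y_r-\sigma\|^2.$$
They also sum to at most $2\Lambda^2+0.6$. Using (3), we obtain
$$1600(1-\langle\phi_r,\psi\rangle)+\theta+2\|y_r\|^2-2\langle y_r,\sigma\rangle\le0.6.\tag{4}$$

The last two terms on the left total at least $-\|\sigma\|^2/2\ge-200$. For an ineligible row the first term is at least $800$. So $r$ must be eligible.

In particular, every guard lies in the ball of its own row. Applying (4) to the guards gives $\langle y_r,e_{g',v}\rangle\le0.015$ for every group $g'$ other than the group $g$ of $r$.

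Now consider a slot or clause test in the ball of $r$, and let $e_{g,v}$ be its summand in group $g$. The vector $\sigma$ has at most two other summands. Thus (4) gives
$$1+2\|y_r\|^2-2\langle y_r,e_{g,v}\rangle\le0.66,$$
that is, $\|y_r-e_{g,v}/2\|^2\le0.08$. The points $e_{g,v}/2$ are at mutual distance $1/\sqrt2$, and $0.08<1/8$. So at most one symbol $v$ satisfies this inequality. Assign that symbol to $r$, if it exists.

The slot tests show that all the resulting colorings are valid. Each clause test shows that one of its slots is filled by a row with the required flag. Every slot of $S$ is filled exactly once, so the cell values satisfy the formula.

**Conclusion.** The optimal radii in the two cases differ by an absolute constant factor. Rounding the coordinates to $O(\log k)$ bits preserves a constant gap, and we take $\varepsilon_0$ smaller than this gap. The reduction has size $\mathrm{poly}(k)$ and takes time $2^{O(\sqrt k)}$. For each $N$ we may choose $k$ with $k\log k/\log\log k=\Theta(N)$, so the theorem follows from ETH. ∎

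## E Proof of Lemma 5.1

Let $\ell=9\Delta h$, so that $H=(30\ell)^2$. The interior of an interval of length $\ell$ contains $h$ disjoint closed intervals of length $8\Delta$. For any function $g$, it therefore contains a threshold that satisfies item 1.

Suppose that at least half of the points are within distance $H$ of one point $p$ among them. Let $g$ be the distance from $p$, and choose $\theta\in(H,H+\ell)$ as above. Items 2 and 3 hold because $H+\ell\le2H$.

Otherwise, more than half of the ordered pairs are at distance greater than $H$. For each coordinate $j$ and each value $y$ that occurs in it, choose an independent uniform bit $\beta_j(y)$. Set $\beta_j(y)=0$ for all other values. The function $g(x)=\sum_j\beta_j(x_j)$ is 1-Lipschitz.

For two of the points at distance $m>H$, the variable $g(x)-g(x')+m$ is binomial with parameters $2m$ and $1/2$. Hence
$$\Pr[|g(x)-g(x')|\le\ell]\le\frac{2\ell+1}{\sqrt m}\le0.1.$$
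For some choice of $g$, at most $0.6k^2$ ordered pairs thus have values within $\ell$ of each other. Since $0.8^2>0.6$, no interval of length $\ell$ then contains $0.8k$ of the values.

Sort the values as $g_1\le\dots\le g_k$, and put $i=\lceil k/10\rceil$. The interval $[g_i,g_{k+1-i}]$ contains at least $0.8k$ values, so it is longer than $\ell$. Choose $\theta$ in its interior as above. At least $k/10$ points lie strictly on each side of $\theta$, which gives items 2 and 3. ∎

## F Proof of Theorem 5.2

Use $h=\lceil(\log 2k)^{1/(2\Delta+1)}\rceil$, computed from the original value of $k$.

**Branch.** Each token shrinks at most $\Delta+1$ times, so the search has at most $(k'+1)^{k'(\Delta+1)}$ leaves. Suppose that $k'$ given points pierce $\mathcal F$, and associate one token with each point. On the branch that always chooses the token of a point lying on $u$, every token contains its own point. All output tokens have dimension at most $\Delta$.

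**Near.** Suppose that $\mathcal F$ is pierced by $k'$ points within distance $3H$ of $o$. When $u$ is processed, let $p$ be one of these points on $u$. Follow the branch that fixes exactly those free coordinates on which $p$ agrees with $o$.

The new token is obtained from $p$ by freeing at most $\Delta$ of the coordinates on which $p$ differs from $o$. There are at most $T$ such flats over all choices of $p$. No token is repeated, because $u$ contained no earlier token. So this branch completes, and its tokens can be pierced by $k'$ points.

Pairwise intersecting flats have a common point, so coloring the disjointness graph finds such a piercing. Dynamic programming over subsets does this in time $3^T\mathrm{poly}(T,d)$. There are at most $2^{\Delta(T+1)}$ branches, and $T=O_\Delta(k'h^{2\Delta})$. Hence Near takes time $2^{O_\Delta(k'h^{2\Delta})}\mathrm{poly}(n,d)$.

**Correctness of Pierce.** Any returned set pierces the left flats, the right flats and all the tokens. It therefore pierces the middle flats too.

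Conversely, suppose that $k$ points pierce $\mathcal L$. By repeating points if necessary, we may assume that each lies on some flat. Take $g$ and $\theta$ from Lemma 5.1. Label $a\in\mathcal A$ left if $g(p_a)<\theta-2\Delta$, right if $g(p_a)>\theta+2\Delta$, and middle otherwise.

Every point on a flat attached to $a$ is within distance $2\Delta$ of $p_a$. So points on left flats have $g<\theta$, and points on right flats have $g>\theta$. Points on middle flats have $|g-\theta|\le4\Delta$.

By item 1, the middle flats are pierced by at most $\lfloor k/h\rfloor$ of the centers. Some output of Branch thus has a center in each token. Send each token to the left if its center has $g\le\theta$, and to the right otherwise. Let $k_1$ and $k_2$ count the centers on the two sides.

By item 2 we have $k_2\le0.9k$, so the right family is solved by induction. By item 3, either the same applies on the left, or all left centers are within distance $2H+2\Delta\le3H$ of some $p_a$. In the second case Near succeeds.

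**Running time.** A call with budget $\kappa\le k$ makes $2^{O_\Delta(\kappa+\kappa\log k/h)}$ trials. Budgets decrease by a factor of at least $0.9$ along the recursion, so they sum to at most $10k$ on any path. In particular, at most $10k$ tokens are added to the input of any call. The total exponent is
$$O_\Delta\!\left(k+\frac{k\log k}h+kh^{2\Delta}\right)=O_\Delta\!\left(k(\log k)^{1-1/(2\Delta+1)}\right).$$

**Approximation.** Let $r\le R^*$ be the optimal radius in the $\ell_\infty$ norm. Then $2r$ is zero or a difference between two fixed values in one coordinate. Try all these candidates.

For each candidate, sort the fixed values in every coordinate and split them into runs at gaps larger than $2r$. Replace each value by the smallest value in its run, and call Pierce.

For the correct candidate, the values that belong to one optimal cluster lie in a single run in each coordinate. So the modified family can be pierced by $k$ points. The values in each coordinate are covered by $k$ intervals of length $2r$, so every run has length at most $4kr$. Each original flat is therefore within Euclidean distance $4kr\sqrt d\le4k\sqrt d\,R^*$ of a returned point. We output the best solution found over all candidates. ∎
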